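# The Seven Growth Rates of Temporal Box Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Box embeddings of temporal knowledge graphs, such as BoxTE, represent inference patterns across time by containment and disjointness of boxes. Earlier analysis treats one pattern at a few chosen time stamps, whereas a temporal rule applies along the whole time line. We determine the dimension needed to capture a finite set of temporal rules, exactly and exclusively, over $n$ time stamps. For every set of hierarchy, inversion and intersection rules, the optimal dimension grows at one of exactly seven rates:
$$1,\qquad \log\log n,\qquad \frac{\log n}{\log\log n},\qquad \log n,\qquad \sqrt n,\qquad n,\qquad n^2 .$$
The rate is computable from the rules. The classification allows recursion, and it allows mutual exclusion between relations that do not depend on intersection rules. The lower bounds hold however the boxes depend on time. BoxTE itself is optimal up to a factor of four on a large class of rule sets, and it realizes all seven rates.

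## 1 Introduction

A *temporal knowledge graph* (TKG) records facts $r(h,t|\tau)$, stating that relation $r$ links entities $h$ and $t$ at time $\tau$. Embedding models predict the facts that a TKG is missing. Their theory rests on two notions: *expressiveness*, the ability to fit data, and *inductive capacity*, the ability to represent the rules behind the data.

Messner, Abboud, and Ceylan (2022) analysed both notions for their model BoxTE. They gave a dimension that suffices for full expressiveness. They also introduced *cross-time inference patterns*, and showed that BoxTE captures inversion, hierarchy, intersection and mutual exclusion between specified time stamps.

Temporal knowledge, however, is rarely about two particular dates. A statement such as "a state holds between its start and its end" has instances everywhere on the time line. A model must satisfy all of them with the same boxes, and without satisfying patterns that do not follow. Which rules can be represented in this way at a small dimension, and how must the dimension grow with the time line?

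In this paper, we answer this question with a classification. We allow rules with time offsets, order constraints, periodic constraints and fixed dates, and prove that only seven growth rates occur. Simple rules already behave very differently from one another:

- Non-recursive implications with fixed time offsets cost $\Theta(\log\log n)$ dimensions.
- The start-and-end rule above costs $\Theta(\log n/\log\log n)$.
- A single recurring mutual exclusion costs $\Theta(n)$.
- Two intersection rules can cost $\Theta(n^2)$.

The lower bounds apply to every model that assigns boxes to relations at each time stamp, including one that computes the boxes with a neural network. We also show that the translations of BoxTE match these bounds on all non-recursive sets of hierarchy and intersection rules.

## 2 Temporal Inference Patterns

We fix a finite non-empty set $\mathbf R$ of relations. Time is $\mathbb Z$, and a model represents the time stamps $[n]=\{1,\dots,n\}$. An *atom* is an expression $r(x,y|\tau)$ or $r(y,x|\tau)$, and the latter is called *reversed*. The *kind* of an atom is its relation together with its argument order. The *mirror image* $\bar\alpha$ of an atom $\alpha$ exchanges $x$ and $y$.

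A *pattern* is an implication $\alpha\wedge\beta\Rightarrow\gamma$, universally quantified over $x,y$. Its *body* consists of the atoms $\alpha,\beta$, and its *head* $\gamma$ is an atom or $\bot$. We allow $\alpha=\beta$, and then write $\alpha\Rightarrow\gamma$. This covers all cross-time patterns of Messner et al. except composition, which BoxTE does not capture.

A *rule* is a pattern with variables in place of time stamps, together with a *time condition*. This is a Boolean combination of constraints $\tau-\tau'\le c$, $\tau\le c$ and $\tau\equiv c \pmod m$, with integer constants. The *instances* of a rule are the patterns whose time stamps satisfy the condition, and their mirror images. A rule with head $\bot$ is a *mutual exclusion rule*. Any other rule with two body atoms is an *intersection rule*.

Let $\Sigma$ be a finite set of rules. A set of atoms *derives* $\gamma$ if $\gamma$ is obtained from it by finitely many (possibly zero) applications of instances. The set is *consistent* if it does not derive $\bot$. Then $\Sigma$ *entails* a pattern exactly when the body is inconsistent or derives the head.

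The *compound* relations form the least set that contains the head relation of every intersection rule, and the head relation of every rule with a compound body relation. We call $\Sigma$ *admissible* if every single atom is consistent and no compound relation occurs in a mutual exclusion rule. In particular, **every rule set without mutual exclusion is admissible.**

## 3 Related Work

**Box embeddings and rules.** BoxE (Abboud et al. 2020) initiated the study of capturing sets of patterns jointly, exactly and exclusively with boxes. Bourgaux et al. (2024) compare such faithfulness properties across models. Leemhuis and Kutz (2025) show that Helly's property limits what boxes can represent in any dimension.

In the temporal setting, Bourgaux, Ozaki, and Pan (2021) study the existence of convex models. Redlich and Bosse (2026) study box models of metric temporal rules on a fixed trace. They give a sufficient dimension and prove that existence is NP-complete. They also report that Hernández et al. (2026) give box embeddings for a linear temporal description logic, and show that no fixed dimension serves all ontologies. To our knowledge, the optimal dimension for a fixed rule set on a growing time line has not been determined before.

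**Dimension theory and ordered colourings.** Our passage from boxes to chains of closed sets follows the ideas behind order dimension (Dushnik and Miller 1941) and convex dimension (Edelman and Jamison 1985; Knauer and Trotter 2023). Several individual bounds that we use are classical:

- The linear bound for mutual exclusion is the boxicity argument of Roberts (1969).
- The $\log\log n$ construction is the one for scrambling orders (Spencer 1971).
- The labelling argument for monotone paths is that used for shift graphs and in Moshkovitz and Shapira (2014).

The classification closest in spirit is due to Avart et al. (2017), who determine the growth of the chromatic number of graphs defined by a single order type. Our problem has infinitely many forbidden configurations, of unbounded size.

## 4 Temporal Box Embeddings

We first recall BoxTE, and then define the wider class of models to which our results apply.

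### 4.1 The model BoxTE

**Representation.** BoxTE gives each entity a base position and a bump in $\mathbb R^d$, so that a pair $(h,t)$ determines the point $(\mathbf e_h+\mathbf b_t,\ \mathbf e_t+\mathbf b_h)\in\mathbb R^{2d}$. A relation $r$ has a head box $\mathbf r^h$ and a tail box $\mathbf r^t$. At time $\tau$, both are translated by a *time bump* $\boldsymbol\tau^r$:
$$\mathbf r^{h|\tau}=\mathbf r^h-\boldsymbol\tau^r,\qquad \mathbf r^{t|\tau}=\mathbf r^t-\boldsymbol\tau^r .$$
The fact $r(h,t|\tau)$ is true when the point of $(h,t)$ lies in $\mathbf r^{h|\tau}\times\mathbf r^{t|\tau}$. Each time bump is a relation-specific linear combination of $k$ embeddings of $\tau$. With $k=|\mathbf R|$, the time bumps can be chosen freely.

### 4.2 Box configurations

**Representation.** A *box configuration* of dimension $d\ge1$ consists of arbitrary non-empty closed boxes $\mathbf r^{h|\tau},\mathbf r^{t|\tau}\subset\mathbb R^d$, for $r\in\mathbf R$ and $\tau\in[n]$. It assigns the regions
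$$\operatorname{Reg}(r(x,y|\tau))=\mathbf r^{h|\tau}\times\mathbf r^{t|\tau},\qquad \operatorname{Reg}(r(y,x|\tau))=\mathbf r^{t|\tau}\times\mathbf r^{h|\tau},\qquad \operatorname{Reg}(\bot)=\emptyset .$$

**Capturing rules.** The configuration *satisfies* $\alpha\wedge\beta\Rightarrow\gamma$ if $\operatorname{Reg}(\alpha)\cap\operatorname{Reg}(\beta)\subseteq\operatorname{Reg}(\gamma)$. This means that the pattern holds for all possible entity embeddings. The configuration *captures* $\Sigma$ if the patterns over $[n]$ that it satisfies are exactly those entailed by $\Sigma$. We write $D_\Sigma(n)$ for the least dimension of such a configuration. This function is non-decreasing in $n$.

**Example 4.1.** Abbreviate $r(x,y|\tau)$ to $r(\tau)$, and let $\Sigma$ consist of $a(\tau)\wedge b(\tau)\Rightarrow\bot$, for all $\tau$. For each $\tau$, one of the $2d$ coordinates separates the regions of $a(\tau)$ and $b(\tau)$, in one of two orders.

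Suppose that two time stamps $\tau\ne\tau'$ use the same coordinate and order, say with $a$ on the left. The $a$-interval that ends first is then left of both $b$-intervals. This gives an exclusion between different time stamps, which is not entailed. Hence $D_\Sigma(n)\ge n/4$.

## 5 Model Properties

We now state the classification, and then derive its consequences for BoxTE and for recurring patterns.

### 5.1 The seven rates

**Theorem 5.1.** *Let $\Sigma$ be admissible. Then $D_\Sigma(n)$ is finite for all $n$, and $D_\Sigma(n)=\Theta(g(n))$ for exactly one function $g$ among*
$$1,\quad \log\log n,\quad \log n/\log\log n,\quad \log n,\quad \sqrt n,\quad n,\quad n^2 .$$
*The function $g$ can be computed from $\Sigma$. Each of the seven occurs, as listed in Table 1.*

| Rate | Rule set |
|---|---|
| $1$ | $a(\tau)\Rightarrow a(\tau')$ |
| $\log\log n$ | no rules |
| $\log n/\log\log n$ | $\mathsf{since}(\tau)\Rightarrow\mathsf{holds}(\tau)$; $\ \mathsf{until}(\tau)\Rightarrow\mathsf{holds}(\tau)$; $\ \mathsf{since}(\tau_1)\wedge\mathsf{until}(\tau_3)\Rightarrow\mathsf{holds}(\tau_2)$ |
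| $\log n$ | $a(\tau)\wedge b(\tau)\Rightarrow c(\tau')$ |
| $\sqrt n$ | $a(\tau_1)\wedge a(\tau_2)\Rightarrow e(\tau_2)$; $\ e(\tau)\wedge b(\tau')\Rightarrow f(\tau)$; $\ b(\tau_1)\wedge a(\tau_2)\Rightarrow g(\tau_1)$; $\ f(\tau_1)\wedge g(\tau_2)\Rightarrow c(\tau_2)$; $\ b(\tau_1)\wedge b(\tau_2)\Rightarrow c(\tau_2)$ |
| $n$ | $a(\tau)\Rightarrow c(\tau')$ for $\tau\neq\tau'$ |
| $n^2$ | $a(\tau_1)\wedge a(\tau_2)\Rightarrow c(\tau)$; $\ b(\tau_1)\wedge b(\tau_2)\Rightarrow c(\tau)$ |

*Table 1: A rule set for each rate. Indexed variables satisfy $\tau_1<\tau_2<\tau_3$, while $\tau,\tau'$ are unconstrained unless stated. In the first row, $\mathbf R=\{a\}$.*

The implied constants depend on $\Sigma$. The third row is a rule version of the unfolding that Messner et al. apply to YAGO. For the last row we prove $D_\Sigma(n)\ge n^2/4$, which exceeds $33{,}000$ on the 365 time stamps of ICEWS14.

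The complete proof is in Appendix A. It first expresses dimension as a colouring problem on the patterns that must fail. Finite automata then reduce this problem to finitely many problems on pairs and triples, in which only the order of the points matters. The main step classifies all of these. For the rate $\log n/\log\log n$, the upper bound encodes time stamps by permutations, and the lower bound compares colour classes across many scales.

**The role of admissibility.** Some restriction on mutual exclusion is unavoidable. Consider $a(\tau)\wedge b(\tau)\Rightarrow c(\tau)$ and $c(\tau)\wedge e(\tau)\Rightarrow\bot$. The regions of $a(\tau),b(\tau),e(\tau)$ must meet pairwise. By Helly's property for boxes they have a common point, which violates the rules. So no dimension suffices.

### 5.2 Optimality of time bumps

We call $\Sigma$ *ranked* if its rules contain neither $\bot$ nor reversed atoms, and the relations can be ordered so that every rule has a body relation preceding its head relation. This includes all non-recursive sets of hierarchy and intersection rules. It also includes guarded recursion, such as $r(\tau)\wedge e(\tau)\Rightarrow r(\tau+1)$.

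**Theorem 5.2.** *If $\Sigma$ is ranked, then BoxTE captures $\Sigma$ over $[n]$ with $k=|\mathbf R|$ and $d\le4D_\Sigma(n)$. Moreover, the least BoxTE dimension for each rule set of Table 1 has the rate listed there.*

On ranked rule sets, therefore, no mechanism for moving or reshaping boxes saves more than a factor of four over translations. Outside this class, reshaping can be necessary. The rule $r(\tau)\Rightarrow r(\tau+1)$ needs strictly nested regions, and translates of a bounded box are never strictly nested.

### 5.3 Recurring patterns

The most direct way to turn a cross-time pattern into a rule is to repeat it at every time shift. We call a rule *recurring* if its time condition fixes the differences between its time stamps, and nothing else. A rule set is *non-recursive* if the relations can be ordered so that each head relation follows all body relations of its rule.

**Corollary 5.3.** *Let $\Sigma$ be an admissible, non-recursive set of recurring rules. Then $D_\Sigma(n)=\Theta(n)$ if $\Sigma$ contains a mutual exclusion rule, and $D_\Sigma(n)=\Theta(\log\log n)$ otherwise.*

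Theorem 5.2 and Corollary 5.3 are proved in Appendix B.

## 6 Summary and Outlook

We showed that the dimension needed to capture an admissible set of temporal rules with boxes has one of seven growth rates, that the rate is computable, and that BoxTE is optimal up to a constant on ranked rule sets. These results concern exact representation, and make no claim about the ranking accuracy of trained models.

Three questions remain open here. The first is the classification when mutual exclusion depends on intersection rules. The second is the classification for longer rule bodies. The third is the exact capacity of translations beyond ranked rule sets.

## A Proof of Theorem 5.1

We fix an admissible $\Sigma$ and derive the theorem from four lemmas. Unless stated otherwise, atoms have time stamps in $[n]$.

**Demands.** A *demand* is a non-entailed pattern whose head is an atom. An *inference* is an entailed pattern with a consistent body. Let $\operatorname{cl}(X)$ be the closure of a set $X$ of atoms under inferences. Every atom in $\operatorname{cl}(X)$ is derivable from $X$.

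In a set $F$ of demands, a head is *blocked* if it lies in the closure of the union of all bodies of $F$. A non-empty $F$ is *stuck* if all its heads are blocked. A single demand is never stuck. Let $\chi(n)\ge1$ be the least number of colours for the demands such that no monochromatic set is stuck.

**Lines.** A *line* assigns a non-empty closed interval $I(\alpha)$ to each atom, so that consistent pairs receive intersecting intervals, and $I(\alpha)\cap I(\beta)\subseteq I(\gamma)$ for every inference $\alpha\wedge\beta\Rightarrow\gamma$. Let $\varepsilon(n)$ be the least number of lines such that every inconsistent pair receives disjoint intervals in one of them.

**Lemma A.1.** $\chi(n)/4\le D_\Sigma(n)\le\chi(n)+\varepsilon(n)$.

**Systems.** Let $A,B$ be finite sets of positive integers, and let $u$ be a positive integer. The *word* of $(A,B,u)$ lists $A\cup B\cup\{u\}$ in increasing order. It has the letter $\mathsf a$ for an element of $A\setminus B$, $\mathsf b$ for an element of $B\setminus A$, and $\mathsf z$ for an element of $A\cap B$. The entry of $u$ is bracketed, and is $[\cdot]$ if $u\notin A\cup B$. For example, $(\{1,5\},\{5,7\},3)$ has the word $\mathsf a[\cdot]\mathsf{zb}$.

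A *system* declares each word *blocked* or *safe*, so that enlarging $A$ or $B$ preserves being blocked. There are two types.

- In a *triple system*, $\mathsf a[\cdot]\mathsf b$ is safe, and the *items* are the triples $(s,u,t)$ with $s<u<t$.
- In a *pair system*, $\mathsf a[\mathsf b]$ is safe, and the items are the triples $(s,u,t)$ with $s<u=t$.

The *head* of an item is $u$. For a set $F$ of items, let $A(F)$ and $B(F)$ be its sets of first and last entries. A non-empty $F$ is *stuck* if $(A(F),B(F),u)$ is blocked for every head $u$ of $F$. The *cost* of the system is the least number of colours for the items in $[N]$ such that no monochromatic set is stuck. A regular expression is *safe* if all its words are.

**Lemma A.2.** *The cost of a system is $\Theta(g(N))$, where $g$ is given by the first row of Table 2 whose condition holds.*

| Row | $g(N)$ | Triple system | Pair system |
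|---|---|---|---|
| 1 | $1$ | $\mathsf a^*[\mathsf a]\mathsf z^*$ or $\mathsf z^*[\mathsf b]\mathsf b^*$ | $\mathsf a^*[\mathsf z]\mathsf z^*$ or $\mathsf z^*[\mathsf b]$ |
| 2 | $\log\log N$ | $\mathsf z^*[\cdot]\mathsf z^*$ | never |
| 3 | $\log N/\log\log N$ | $\mathsf a^*[\cdot]\mathsf z^*$ and $\mathsf z^*[\cdot]\mathsf b^*$ | never |
| 4 | $\log N$ | $\mathsf a^*[\cdot]\{\mathsf a,\mathsf b\}^*$ or $\{\mathsf a,\mathsf b\}^*[\cdot]\mathsf b^*$ | $\mathsf a^*[\mathsf b]\{\mathsf a,\mathsf b\}^*$ or $\{\mathsf a,\mathsf b\}^*[\mathsf b]$ |
| 5 | $\sqrt N$ | $\mathsf a^*[\cdot]\mathsf b^*$ and ($\mathsf a[\cdot]\{\mathsf a,\mathsf b\}^*$ or $\{\mathsf a,\mathsf b\}^*[\cdot]\mathsf b$) | ($\mathsf a^*[\mathsf b]\mathsf b^*$ or $\mathsf a^*\mathsf b^*[\mathsf b]$) and $\mathsf a[\mathsf b]\{\mathsf a,\mathsf b\}^*$ |
| 6 | $N$ | $\mathsf a^*[\cdot]\mathsf b$ or $\mathsf a[\cdot]\mathsf b^*$ | $\mathsf a^*[\mathsf b]$ or $\mathsf a[\mathsf b]\mathsf b^*$ or $\mathsf a\mathsf b^*[\mathsf b]$ |
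| 7 | $N^2$ | always | always |

*Table 2: Classification of systems. Each expression stands for the assertion that it is safe.*

**Lemma A.3.** *There is a computable $p$ such that, for $n=4p(N+1)$ and $N\to\infty$, the function $\chi(n)$ has one of the seven rates. The rate is computable.*

**Lemma A.4.** *For the same values of $n$, either $\varepsilon(n)=O(1)$, or $\varepsilon(n)=O(n)$ and $D_\Sigma(n)=\Omega(n)$. A valid alternative can be computed.*

By Lemmas A.1 and A.4, $D_\Sigma(n)$ is $\Theta(\chi(n))$ or $\Theta(\chi(n)+n)$ on these values of $n$. By Lemma A.3, this is one of the seven rates, and it is computable. Since $D_\Sigma$ is non-decreasing, finiteness and the rate extend to all $n$. It remains to prove the lemmas and to verify Table 1.

### A.1 Proof of Lemma A.1

A real function $\varphi$ on atoms is *sound* if $\varphi(\gamma)\ge\min(\varphi(\alpha),\varphi(\beta))$ for every inference $\alpha\wedge\beta\Rightarrow\gamma$. It *meets* a demand if this inequality fails for the demand.

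**Claim.** *A set $F$ of demands is met by one sound function if and only if no subset of $F$ is stuck.*

Suppose that $\varphi$ is sound and meets $F$. For a non-empty subset of $F$, let $\lambda$ be the least value of $\varphi$ on its body atoms. The set $\{\varphi\ge\lambda\}$ is closed and contains all these bodies. It omits the head of a demand attaining $\lambda$, so the subset is not stuck.

Conversely, repeatedly remove a demand whose head is not blocked. This numbers $F$ so that the $j$th head is outside $C_j$, the closure of the bodies numbered $j$ or higher. We have $C_1\supseteq C_2\supseteq\cdots$. The function $\varphi(\alpha)=|\{j:\alpha\in C_j\}|$ is sound. It is at least $j$ on the $j$th body and less than $j$ on the $j$th head. This proves the claim.

**Lower bound.** Take a configuration that captures $\Sigma$. The upper endpoints and the negated lower endpoints of the regions give $4d$ functions on atoms. The regions of a consistent body intersect. Their intersection therefore lies in $\operatorname{Reg}(\gamma)$ exactly when all $4d$ functions satisfy the inequality above. So these functions are sound, and together they meet all demands. Hence $\chi(n)\le4d$.

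**Upper bound.** Given lines $I_1,\dots,I_d$, put
$$\mathbf r^{h|\tau}=\prod_j I_j(r(x,y|\tau)),\qquad \mathbf r^{t|\tau}=\prod_j I_j(r(y,x|\tau)). \tag{1}$$
Then $\operatorname{Reg}(\alpha)=\prod_jI_j(\alpha)\times\prod_jI_j(\bar\alpha)$. Entailment is invariant under mirroring, so all inferences are satisfied and all consistent pairs intersect. The configuration thus captures $\Sigma$ if the lines separate all inconsistent pairs, and each demand or its mirror image fails in some line.

The claim gives $\chi(n)$ non-negative sound functions that meet all demands. Each gives a line $I(\alpha)=[0,\varphi(\alpha)]$, in which the demands met by $\varphi$ fail. Adding $\varepsilon(n)$ separating lines completes the configuration. ∎

### A.2 Proof of Lemma A.2: upper bounds

For each row, we give a colouring and find a safe head in every non-empty monochromatic set $F$. Write $A=A(F)$ and $B=B(F)$. For triple systems, reversing the order and exchanging $\mathsf a$ with $\mathsf b$ preserves each row, so we treat only one of two symmetric alternatives.

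We use *separating families*. For every $m$, there are $O(\log m)$ subsets of $[m]$ such that, for any element and any one or two other elements, some subset contains the first and avoids the others. Independent uniformly random subsets have this property, by a union bound.

**Row 1.** Use one colour. No element of $B$ precedes the earliest head, and for triples this head is not in $B$. So it is safe if $\mathsf a^*[\mathsf a]\mathsf z^*$, respectively $\mathsf a^*[\mathsf z]\mathsf z^*$, is safe. For pairs, the latest head is safe if $\mathsf z^*[\mathsf b]$ is.

**Row 2.** Write the elements of $[N]$ in binary. Let $\delta(v,w)$ be the most significant position where $v$ and $w$ differ. For an item $(s,u,t)$, the number $u$ has digit $1$ at $\delta(s,u)$ and digit $0$ at $\delta(u,t)$, so these positions differ. Take a separating family on the digit positions, and colour the item by a member $X$ with $\delta(s,u)\in X$ and $\delta(u,t)\notin X$. This uses $O(\log\log N)$ colours.

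For colour $X$, reorder the numbers by their values after flipping the digits in $X$. In each item of this colour, $u$ now precedes both $s$ and $t$. The first head of $F$ in the new order is therefore outside $A\cup B$, and is safe.

**Row 3.** Choose $m=O(\log N/\log\log N)$ with $m!\ge N$. Identify $[N]$ with the first $N$ permutations of $[m]$ in lexicographic order. Let $j(v,w)$ be the first position where $v$ and $w$ differ. Give $(s,u,t)$ the colour
$$(\text{left},\,s_{j(s,u)})\ \text{ if } j(s,u)\ge j(u,t),\qquad (\text{right},\,t_{j(u,t)})\ \text{ otherwise}.$$
There are $2m$ colours.

Let $F$ have colour $(\text{left},i)$. Choose an item $(s,u,t)\in F$ with $t=\min B$, and put $j=j(s,u)$. Since $s_j=i$, the symbol $i$ is not among the first $j$ entries of $u$.

Start at $v=u$. While $v\in A$, choose an item $(v,v',t')\in F$ and move to $v'$. The position $j(v,v')$ is the position of $i$ in $v$. By induction this position exceeds $j$, and every visited head agrees with $u$ in its first $j$ entries. Since $j\ge j(u,t)$, all visited heads are smaller than $t$.

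The walk is increasing, so it ends at a head outside $A$ and before all of $B$. This head is safe because $\mathsf a^*[\cdot]\mathsf z^*$ is. Right colours are symmetric, and use $\mathsf z^*[\cdot]\mathsf b^*$.

**Row 4.** Colour $(s,u,t)$ by a member $X$ of a separating family on $[N]$ with $s\in X$ and $u,t\notin X$. Then $A$ is disjoint from $B$ and from the heads. The word at the earliest head lies in $\mathsf a^*[\cdot]\{\mathsf a,\mathsf b\}^*$ for triples, and in $\mathsf a^*[\mathsf b]\{\mathsf a,\mathsf b\}^*$ for pairs. For pairs, the word at the latest head lies in $\{\mathsf a,\mathsf b\}^*[\mathsf b]$.

**Row 5.** Put $\ell=\lceil\sqrt N\rceil$. We use separate palettes of size $O(\ell)$ for short and long items.

If $t-s\le\ell$, colour the item by $s\bmod(\ell+1)$. Within one colour, the windows $[s,s+\ell]$ are equal or disjoint. So the word at the earliest head lies in $\mathsf a[\cdot]\{\mathsf a,\mathsf b\}^*$, respectively $\mathsf a[\mathsf b]\{\mathsf a,\mathsf b\}^*$.

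Otherwise, choose a multiple $\theta$ of $\ell$ with $s\le\theta<t$. Colour the item by $\theta$ and by whether $u\le\theta$. For triples, take the latest head if the heads are at most $\theta$, and the earliest head otherwise. Its word lies in $\mathsf a^*[\cdot]\mathsf b^*$. For pairs, the earliest head has a word in $\mathsf a^*[\mathsf b]\mathsf b^*$, and the latest has a word in $\mathsf a^*\mathsf b^*[\mathsf b]$.

**Rows 6 and 7.** If $\mathsf a^*[\cdot]\mathsf b$, respectively $\mathsf a^*[\mathsf b]$, is safe, colour by $t$ and take the latest head. For the other two pair conditions, colour by $s$ and take the earliest or the latest head. For row 7, colour by $(s,t)$. ∎

### A.3 Proof of Lemma A.2: lower bounds

Choose $K\ge2$ so that every unsafe expression in Table 2 gives a blocked word when $\{\mathsf a,\mathsf b\}^*$ is replaced by $(\mathsf{ab})^K$ and every other star by the exponent $K$. This is possible by monotonicity. Fix a colouring with $q$ colours and no monochromatic stuck set, and let $N$ be large.

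**Step 1. If row 6 fails, then $q=\Omega(N^2)$.**

For triples, consider the $\Omega(N^2)$ items with head $\lceil N/2\rceil$. A set of these with $K$ distinct first entries, or $K$ distinct last entries, is stuck. So each colour contains at most $K^2$ of them.

For pairs, consider the items with $s\le N/2<t$. Any $K$ of them with the same head are stuck. Any $2K$ with distinct heads are also stuck, since each head has $K$ other heads on one side. So each colour contains at most $2K^2$ of them.

**Step 2. If rows 4 and 5 fail, then $q=\Omega(N)$.**

Suppose that the first conjunct of row 5 fails. For triples, take the items $(u-i,u,u+i)$ with $u=\lceil N/2\rceil$. For pairs, take the items with $s\le N/2$ and $t=s+\lfloor N/2\rfloor$. In either case there are $\Omega(N)$ items, and any $2K$ of them are stuck.

Suppose instead that the second conjunct fails. Take $\Omega(N)$ items, each entirely before the next. Among any $2K$ of them, each has $K$ others on one side, so its head is blocked. For pairs, this also uses that $(\mathsf{ab})^K[\mathsf b]$ is blocked, since row 4 fails.

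**Step 3. If row 4 fails, then $q=\Omega(\sqrt N)$.**

Take $\ell=\lfloor\sqrt N\rfloor$ disjoint intervals of length $\ell$. A *test item* is an item inside one interval, which for triples must also satisfy $u-s=t-u$. There are $\Omega(\ell^3)$ test items. An interval is *rich* in a colour if it contains $K$ test items of that colour with a common head.

Suppose that a colour has $2K$ rich intervals, and take such $K$ items from each. Every head is preceded by $K$ first entries of its own items. For triples, it is also followed by $K$ last entries. Moreover, it has $K$ other chosen intervals on one side, and these supply $(\mathsf{ab})^K$. So the chosen set is stuck.

Each colour therefore has fewer than $2K$ rich intervals, and contains at most $2K\ell^2+K\ell^2$ test items. Hence $q=\Omega(\ell)$.

**Step 4. Preparation for the remaining bounds.**

We may now assume $q\le\log N$. Call an item $(s,u,t)$ *fat* if at least $K$ items $(s',u,t)$ have its colour and, for triples, at least $K$ items $(s,u,t')$ do too.

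At most $2KqN^2$ items of a triple system are not fat, and at most $KqN$ items of a pair system. A uniformly random subset of $[N]$ of size $\lfloor N^{1/4}\rfloor$ contains $o(1)$ of them in expectation. So there is a set $V$ of this size in which all items are fat.

Let $F$ be a monochromatic set of items in $V$, and put $Z(F)=A(F)\cap B(F)$. Adding the items that witness fatness creates no new heads. After this addition, a head $u$ is blocked under each of the following conditions.

- **(B1)** Row 1 fails, $u\in A(F)$, and $K$ elements of $Z(F)$ follow $u$.
- **(B2)** Row 1 fails, $u\in B(F)$, and $K$ elements of $Z(F)$ precede $u$.
- **(B3)** (Triples.) Row 2 fails, and $Z(F)$ has $K$ elements on each side of $u$.
- **(B4)** (Triples.) $\mathsf z^*[\cdot]\mathsf b^*$ is unsafe, and $K$ elements of $Z(F)$ precede $u$.

Thus, no non-empty monochromatic $F$ in $V$ has all its heads covered by (B1)–(B4).

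**Step 5. If row 1 fails, then $q=\Omega(\log N)$ for pairs and $q=\Omega(\log\log N)$ for triples.**

A *path* consists of the items formed by consecutive terms of an increasing sequence in $V$. A path $F$ with $2K+2$ items has $|Z(F)|\ge2K$. Its heads up to the $K$th element of $Z(F)$ satisfy (B1), and its later heads satisfy (B2). So no such path is monochromatic.

For pairs, label each $v\in V$ with the vector listing, for each colour, the largest number of items in a path of that colour ending at $v$. These labels are distinct, so $|V|\le(2K+2)^q$.

For triples, label each pair $v<w$ in the same way, using the paths whose sequence ends with $v,w$. The labels of $(s,u)$ and $(u,t)$ differ in the coordinate given by the colour of $(s,u,t)$. Assign to each $w$ the set of labels of pairs ending at $w$. For $v<w$, the label of $(v,w)$ is in the set of $w$ but not in that of $v$. Hence $|V|\le2^{(2K+2)^q}$.

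**Step 6. Gadgets.**

From now on we consider a triple system in which rows 1 and 2 fail. A *left gadget* is a monochromatic set $G$ of items in $V$, with an integer $\theta$, such that:

- every head of $G$ smaller than $\theta$ belongs to $A(G)$;
- at least $K$ elements of $Z(G)$ are smaller than $\theta$.

A *right gadget* is defined in the same way, with "larger" and $B(G)$.

A left gadget cannot lie entirely before a right gadget of the same colour. In their union, the heads of the left gadget would satisfy (B1) if smaller than its threshold, and (B3) otherwise. The heads of the right gadget would similarly satisfy (B2) or (B3).

If row 3 also fails, we assume by symmetry that $\mathsf z^*[\cdot]\mathsf b^*$ is unsafe. Then a left gadget cannot lie entirely before another left gadget of the same colour, since all heads of their union would satisfy (B1) or (B4).

Split $V$ into $q+1$ consecutive parts of almost equal size. Each colour has gadgets of both types in at most one part. If row 3 fails, each colour has a left gadget in at most one part.

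Hence there is a part $W$ for which every colour can be declared *left*, with no left gadget in $W$, or *right*, with no right gadget in $W$. If row 3 fails, we can choose $W$ so that all colours are left.

**Step 7. There is $W'\subseteq W$ with $|W'|\ge|W|/(2(2K)^q)$ in which the following hold.**

- **(L)** If $(s,u,t)$ and $(u,u',t')$ have the same left colour, then $u'\le t$.
- **(R)** If $(s,u,t)$ and $(s',u',u)$ have the same right colour, then $u'\ge s$.

Fix a left colour $i$. Draw an arc $s\to u$ for every item $(s,u,t)$ of colour $i$ in $W$. Let $\rho_i(v)\ge v$ be the largest element reachable from $v$. Let $\sigma_i(t)$ be the maximum of $t$ and all numbers $\min(\rho_i(u),\rho_i(t))$, where $(s,u,t)$ is an item of colour $i$ in $W$.

No integer $\theta$ lies in $K$ of the intervals $(t,\sigma_i(t)]$. Otherwise, for each of these $K$ values of $t$, take an item $(s,u,t)$ attaining $\sigma_i(t)$. Add the items along directed paths from $u$ and from $t$ to elements at least $\theta$. Every head smaller than $\theta$ is a non-final vertex of one of these paths, and so is a first entry. Each of the $K$ values of $t$ is both a first and a last entry. This is a left gadget, a contradiction.

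The non-empty intervals can therefore be split greedily into $K-1$ families of pairwise disjoint intervals. With one more class for the empty intervals, we obtain a partition of $W$ into $K$ classes such that
$$t<t'\text{ in the same class}\quad\Longrightarrow\quad\sigma_i(t)\le t'. \tag{2}$$

Do this for all left colours, and do the reversed construction for all right colours. Let $W_1$ be a largest class of the common refinement. Write $v^+$ for the successor of $v$ in $W_1$, or $\infty$ if there is none. Split $W_1$ according to the tests $\rho_i(v)>v^+$ and their reversed versions, and let $W_2$ be a largest class. Let $W'$ consist of every second element of $W_2$, starting with the first. It has the stated size.

Let $(s,u,t)$ be an item in $W'$ of left colour $i$. Then $\rho_i(s)\ge u>s^+$, and hence $\rho_i(t)>t^+$. By (2),
$$\min(\rho_i(u),\rho_i(t))\le\sigma_i(t)\le t^+,$$
so $\rho_i(u)\le t^+$. Every element of $W'$ after $t$ exceeds $t^+$, which proves (L). The proof of (R) is symmetric.

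**Step 8. If rows 1–3 fail, then $q=\Omega(\log N)$.**

All colours are left. List $W'$ as $w_1<w_2<\cdots$. Give a pair $j<k$ of integers in $[\lfloor|W'|/2\rfloor]$ the colour of $(w_{2j-1},w_{2k-1},w_{2k})$.

By (L), pairs $(j,k)$ and $(k,l)$ never have the same colour. So the sets of colours of pairs ending at $k$ are distinct for distinct $k$. Hence $|W'|\le2^{q+1}+1$, and $N\le2^{O(q)}$.

**Step 9. If rows 1 and 2 fail, then $q=\Omega(\log N/\log\log N)$.**

We consider only items in $W'$. For a left colour $i$, let $\pi_i(v)$ be the largest head of an item of colour $i$ with first entry $v$. For a right colour, let it be the smallest head of an item of colour $i$ with last entry $v$. If there is no such item, put $\pi_i(v)=v$.

Choose $W''\subseteq W'$ with $|W''|\ge|W'|/q!$ on which a single ordering of the colours sorts the numbers $\pi_i(v)$. Let $d_i(v)$ count the elements of $W''$ in $(v,\pi_i(v)]$ for left colours, and in $[\pi_i(v),v)$ for right colours. Then renumber $W''$ as $1,2,\dots$. By (L) and (R), an item $(s,u,t)$ of colour $i$ in $W''$ satisfies
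$$\begin{aligned} d_i(s)&\ge u-s, & d_i(u)&\le t-u &&\text{if $i$ is left},\\ d_i(t)&\ge t-u, & d_i(u)&\le u-s &&\text{if $i$ is right}. \end{aligned}\tag{3}$$

Put $S_\ell(v)=\{i:d_i(v)<\ell\}$. In the fixed ordering, this is an initial segment of the left colours together with a final segment of the right colours. So it takes at most $(q+1)^2$ values.

Let $P=6(q+1)^2$, and suppose that $|W''|\ge P^{2q}$. Consider the $2q$ *scales* $\ell=1,P,\dots,P^{2q-1}$. Call $v$ *good* at scale $\ell$ if no $d_i(v)$ lies in $[\ell,P\ell)$. Each $v$ is good at $q$ or more scales. So at some scale $\ell$, at least half of $[P^{2q}]$ is good.

Partition $[P^{2q}]$ into arithmetic progressions with $P$ terms and difference $\ell$. One of them has at least $3(q+1)^2$ good terms, and hence three good terms $s<u<t$ with the same set $S_\ell$.

Let $i$ be the colour of $(s,u,t)$. By (3), $d_i(u)<P\ell$, so $d_i(u)<\ell$ because $u$ is good. Therefore $d_i(s)<\ell$ and $d_i(t)<\ell$. This contradicts (3), since $u-s$ and $t-u$ are at least $\ell$.

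Thus $|W''|<P^{2q}$. The size estimates in Steps 4, 6 and 7 now give $\log N=O(q\log(q+1))$, as required. This completes the proof of Lemma A.2. ∎

### A.4 Proof of Lemma A.3

We use the Büchi–Elgot–Trakhtenbrot theorem (Büchi 1960): a language of finite words is regular if and only if it is definable in monadic second-order logic (MSO), and both translations are effective.

**Regularity.** Encode a set $X$ of atoms and a head $\gamma$ by a word of length $n$. Its $\tau$th letter lists the kinds of the atoms of $X$ at time $\tau$, and the kind of $\gamma$ if $\gamma$ is an atom at time $\tau$. A letter listing nothing is *blank*. Let $L_1$ express that $X$ derives $\gamma$, and let $L_2$ express that $\gamma\in\operatorname{cl}(X)$.

Extend a word on both sides with special padding letters, representing time stamps outside $[n]$. Time conditions are MSO-definable on the padded word. So is derivability using instances inside it, by quantifying over sets closed under those instances. Derivations are finite, so erasing the padding from this regular language gives $L_1$. Hence $L_1$ is regular. The inferences are therefore MSO-definable, and so $L_2$ is regular too.

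Choose $p$ such that $p$ blanks and $2p$ blanks induce the same state transformation in deterministic automata for both languages. Every multiple of $p$ has this property as well.

**Blocks.** Let $n=4p(N+1)$. For each *offset* $o\in\{0,1,2,3\}$, define the *gaps*
$$\big((4j+o)p,\ (4j+o+1)p\big],\qquad j=0,\dots,N.$$
They leave $N$ *inner blocks* of length $3p$, and two *outer blocks* whose lengths do not depend on $N$. Each time stamp is in a gap of exactly one offset. So every pattern avoids the gaps of some offset. The choice of $p$ gives the following invariance.

**(I)** For words that are blank on the gaps of a fixed offset, membership in $L_1$ and $L_2$ depends only on the contents of the outer blocks and on the sequence of contents of the non-blank inner blocks. It does not depend on their indices or on $N$.

**Shapes.** The *slot* of an atom records its kind, its position within its block, and whether that block is the first outer block, the last outer block or an inner block. A *shape* specifies an offset, the slots of $\alpha,\beta,\gamma$, and the order relations between the indices of their inner blocks.

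The number of shapes does not depend on $N$. By (I), all or none of the patterns of a shape are demands. Moreover, $\chi(n)$ lies between the maximum and the sum of the numbers of colours needed for the individual shapes of demands, or equals $1$ if there are none. It thus suffices to treat one shape.

Suppose that the head is in an inner block strictly after all inner blocks containing body atoms. We may then *pin* it to block $N$ without changing the number of colours needed. Indeed, the pinned demands form a subset of the shape. Conversely, give every demand the colour of its pinned version. In a stuck set, the latest head comes after all inner body blocks, so the pinned set is stuck by (I).

A head strictly before all inner body blocks is similarly pinned to block $1$. Call a head *fixed* if it is pinned or lies in an outer block. Pinning leaves $N-1$ indices for the body, which does not affect rates. The following cases remain.

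**Case 1. The body occupies no inner block.** There is a single demand, and one colour suffices.

**Case 2. The body occupies one inner block.** The head is fixed or lies in that block. By (I), whether a set is stuck depends only on its size. So either one colour suffices, or $\Theta(N)$ colours are needed.

**Case 3. The body occupies two inner blocks $s<t$.** Write $\alpha_s,\beta_t$ for the body atoms. Write $\gamma_u$ for the copy of the head in block $u$, or for the head itself if it is fixed. Declare $(A,B,u)$ blocked if
$$\gamma_u\in\operatorname{cl}(\{\alpha_s:s\in A\}\cup\{\beta_t:t\in B\}).$$
This is monotone, and by (I) it depends only on the word. If the head lies strictly between $s$ and $t$, we obtain a triple system. If it lies in block $t$ or is fixed, we obtain a pair system. If it lies in block $s$, we obtain a pair system after reversing the order and exchanging $\alpha$ with $\beta$. Lemma A.2 gives the rate.

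Each test in these cases, including each safety test in Table 2, asks whether an explicit regular family of encodings is disjoint from $L_1$ or $L_2$. All tests are therefore decidable. ∎

### A.5 Proof of Lemma A.4

Call an atom *basic* if its relation is not compound. A basic atom can only be produced by an instance with one body atom, which is again basic. So if a set derives a basic atom, then a single basic member of the set derives it.

An inconsistent pair derives both body atoms of a mutual exclusion instance. These are basic, and they cannot come from the same member, since single atoms are consistent. Hence both members of an inconsistent pair are basic.

A *staircase* is a sequence $(\alpha_1,\beta_1),\dots,(\alpha_m,\beta_m)$ such that $\{\alpha_i,\beta_j\}$ is inconsistent whenever $i\le j$. We show that one line separates all its pairs. Write $\vdash$ for derivability, and put $I(\gamma)=[\mathrm{lo}(\gamma),\mathrm{hi}(\gamma)]$, where
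$$\mathrm{hi}(\gamma)=\min(\{i:\gamma\vdash\alpha_i\}\cup\{m+1\}),\qquad \mathrm{lo}(\gamma)=\tfrac12+\max(\{j:\gamma\vdash\beta_j\}\cup\{0\}).$$

If $\mathrm{hi}(\gamma)<\mathrm{lo}(\gamma')$, then $\{\gamma,\gamma'\}$ is inconsistent. So the intervals are non-empty, and consistent pairs intersect. If the head of an inference derives $\alpha_i$ or $\beta_j$, then one of its body atoms does, as these atoms are basic. So $I$ is a line. Finally, $\mathrm{hi}(\alpha_j)\le j<\mathrm{lo}(\beta_j)$, so $I$ separates each pair.

Now fix an offset and two slots. If one slot is outer, the inconsistent pairs with these slots share an atom, and form a staircase. Otherwise, by (I), inconsistency of the copies in blocks $s$ and $t$ depends only on whether $s<t$, $s=t$ or $s>t$.

Each of the relations $<,\le,>,\ge$ gives a staircase when its pairs are sorted by increasing or decreasing $s$. So two staircases cover the inconsistent pairs, unless inconsistency holds exactly when $s=t$.

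If this exception never occurs, then $\varepsilon(n)=O(1)$. If it occurs, $N$ one-pair staircases cover it, so $\varepsilon(n)=O(n)$. The argument of Example 4.1, applied to the $N$ blocks, then gives $D_\Sigma(n)\ge N/4$. The exception can be detected using $L_1$. ∎

### A.6 Verification of Table 1

The first rule set is captured in dimension one, with head box $[0,2]$ and tail box $[1,3]$ at all times. For the others, $\varepsilon(n)=0$, so it suffices to determine the rate of $\chi(n)$.

In these rule sets, either no head relation occurs in a body, or each head has the time stamp of a body atom. So $\operatorname{cl}$ is closure under the instances inside $[n]$. It depends only on the order of the time stamps, which can therefore serve directly as blocks. By mirror symmetry we take the head to be unreversed. Reversed body atoms then act like atoms of a relation that occurs in no rule.

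Call a shape *local* if a head is unblocked whenever the only body atoms in its block belong to its own demand. **A local shape needs $O(\log\log n)$ colours.** Indeed:

- A head in an outer block is never blocked.
- If the head is at or after all inner body blocks, a latest head sees only its own body atoms in its block, so one colour suffices. The case "at or before" is symmetric.
- Otherwise, the shape is a triple system satisfying row 2.

**No rules.** All shapes are local. The demands $r(s)\wedge r(t)\Rightarrow r(u)$, with $s<u<t$, form a triple system in which a word is blocked exactly when its bracket contains a letter. Row 2 is the first to hold.

**Since and until.** A shape is local unless its head relation is $\mathsf{holds}$ and its body relations are $\mathsf{since}$ and $\mathsf{until}$. In such a demand, no body atom shares the time of the head. If both lie on the same side of the head, an extreme head is unblocked.

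The remaining shape is $\mathsf{until}(s)\wedge\mathsf{since}(t)\Rightarrow\mathsf{holds}(u)$, with $s<u<t$. Here $u$ is blocked exactly when $u\in A\cup B$, or an element of $B$ precedes $u$ and an element of $A$ follows it. Row 3 is the first to hold.

**The rule set for $\log n$.** All shapes are local except those of the demands $a(s)\wedge b(t)\Rightarrow c(u)$, with $s\ne t$. A set of these is stuck exactly when some time stamp occurs with both $a$ and $b$. A separating family gives $O(\log n)$ colours. Conversely, distinct time stamps must occur with $a$ in distinct sets of colours, so $\chi(n)\ge\log_2n$.

**The rule set for $\sqrt n$.** Derived atoms occur only at time stamps of given atoms. So a shape is local if its head shares its time with no body atom. Otherwise, let $\alpha$ have time $s$, and let $\beta$ and the head have time $t$. Apart from the members of $X$, the closure of $X$ contains exactly:

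- $e(t)$, if $X$ has $a(t)$ and an earlier $a$;
- $f(t)$, if the closure has $e(t)$ and $X$ has some $b$;
- $g(t)$, if $X$ has $b(t)$ and a later $a$;
- $c(t)$, if $X$ has $b(t)$ and an earlier $b$, or the closure has $g(t)$ and an earlier $f$.

Note that all demands of one shape have the same body relations.

Suppose that $s\ge t$. An earliest head has no body atoms before it, and only its own at its time. By the list, it is unblocked unless the shape is $a(t)\wedge b(t)\Rightarrow g(t)$. In that shape, a latest head is unblocked. So one colour suffices.

Suppose that $s<t$. Use $O(\log n)$ colours to make the times of $\alpha$ disjoint from those of $\beta$ within each colour. An earliest head then has only $\beta$ at its time, and only copies of $\alpha$ before it. By the list, it is unblocked unless the body is $a(s)\wedge b(t)$ and the head is $g(t)$ or $c(t)$. Here we use that deriving a new $f$ needs two body relations other than $g$.

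For the head $g(t)$, a latest head is unblocked. For the head $c(t)$, we obtain a pair system. Its head is blocked exactly when an element of $B$ precedes it, or two elements of $A$ precede it and one follows it. Row 5 is the first to hold.

**The rule set for $n$.** The closure of a union is the union of the closures, so colouring demands by their heads gives $O(n)$ colours. Any two of the $n$ demands $a(\tau)\Rightarrow c(\tau)$ are stuck.

**The rule set for $n^2$.** Any two of the $n^2$ demands $a(s)\wedge b(t)\Rightarrow c(1)$ are stuck. Hence $\chi(n)\ge n^2$ and $D_\Sigma(n)\ge n^2/4$. The classification gives the matching upper bound.

This completes the proof of Theorem 5.1. ∎

## B Further Proofs

### B.1 Proof of Theorem 5.2

By Section A.1, there are $d=\chi(n)\le4D_\Sigma(n)$ sound functions that meet all demands and take values in some interval $[0,M]$, with $M\ge1$. Number the relations $1,\dots,|\mathbf R|$ in the order witnessing that $\Sigma$ is ranked. Let $w_r$ be $M$ times the number of $r$.

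Each function $\varphi$ gives one BoxTE coordinate. In it, $r$ has head interval $[-w_r,0]$, tail interval $[-w_r,w_r]$, and time bump $-\varphi(r(x,y|\tau))$. This is configuration (1), where for $\alpha=r(x,y|\tau)$,
$$I(\alpha)=[\varphi(\alpha)-w_r,\ \varphi(\alpha)],\qquad I(\bar\alpha)=[\varphi(\alpha)-w_r,\ \varphi(\alpha)+w_r].$$

We check that $I$ is a line. All intervals contain $0$. Consider an inference whose head $\gamma$, with relation $r$, is not in its body. By induction on the derivation, some body atom $\alpha$ has the argument order of $\gamma$ and an earlier relation $r'$. Thus $w_r\ge w_{r'}+M$, and we have the following.

- The lower endpoint of $I(\gamma)$ is at most $M-w_r\le-w_{r'}$, and hence at most that of $I(\alpha)$.
- If $\gamma$ is reversed, its upper endpoint is at least $w_r\ge M+w_{r'}$, and hence at least that of $I(\alpha)$.
- If $\gamma$ is unreversed, it is derived from the unreversed body atoms alone. By soundness, its upper endpoint $\varphi(\gamma)$ is at least the least of their upper endpoints.

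So the inference holds in $I$.

The upper endpoint of every $I(\alpha)$ is at least $\varphi(\alpha)$, with equality for unreversed atoms. A demand with an unreversed head therefore fails in the line of any function that meets it. Every other demand is the mirror image of such a demand, and there are no inconsistent pairs. By Section A.1, the configuration captures $\Sigma$.

All rule sets of Table 1 except the first are ranked, and the first is captured with zero time bumps. The lower bounds apply because BoxTE configurations are box configurations. ∎

### B.2 Proof of Corollary 5.3

The rules are recurring and non-recursive, so there is a constant $L$ such that the atoms in any derivation tree lie within time distance $L$ of one another. Choose $p>3L$ in Section A.4.

Let $X$ avoid the gaps. The closure of the part of $X$ in one block stays within distance $L$ of that block. Closures belonging to different blocks are more than $L$ apart, so no derivation combines them. Hence $\operatorname{cl}(X)$ is their union, and every shape is local in the sense of Section A.6. It follows that $\chi(n)=O(\log\log n)$.

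Suppose that there is no mutual exclusion rule, so that $\varepsilon(n)=0$. Some relation $r$ is the head of no rule. Its demands $r(s)\wedge r(t)\Rightarrow r(u)$ behave as for the empty rule set, and need $\Omega(\log\log n)$ colours. Lemma A.1 gives $D_\Sigma(n)=\Theta(\log\log n)$.

Otherwise, place a copy of one mutual exclusion instance at the same position in every inner block. Its two atoms are inconsistent when taken from the same block. They are consistent when taken from different blocks, since single atoms are consistent and no derivation combines the two. This is the exception in Section A.5, so $D_\Sigma(n)=\Omega(n)$. Lemmas A.1 and A.4 give $D_\Sigma(n)=O(n)$. ∎
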